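\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\DP}{\texttt{DP}}
\newcommand{\ball}{\mathrm{ball}}
\newcommand{\one}{\mathbf{1}}

\title{PTAS for Min-Sum $r$-Gathering and Capacitated $k$-Median\\ on Planar Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The min-sum $r$-gathering problem asks for an assignment of users to facilities that gives every open facility at least $r$ users and has minimum total distance. Kumabe and Maehara solved it exactly on trees. We give a polynomial-time approximation scheme (PTAS) on edge-weighted planar graphs, where the problem is NP-hard.

The algorithm is deterministic and runs in $N^{O(1/\epsilon)}$ time on inputs of size $N$ with unit-demand users. Each facility may have an arbitrary set of permitted loads and an arbitrary load-dependent cost, and the numbers of open facilities and outliers may be prescribed. All constraints are met exactly. In particular, we obtain a PTAS for $k$-median with non-uniform hard capacities on planar graphs. Previous approximation schemes for that problem took quasi-polynomial time.
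\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

An instance of the \emph{min-sum $r$-gathering problem} consists of users $\mathcal{U}$ and facilities $\mathcal{F}$ in a metric space. Each user must be sent to a facility, and each facility must receive either no user or at least $r$ users. The total distance travelled is to be minimized. With opening costs, this is the \emph{lower-bounded facility location problem}~\cite{GMM,KM00}. The opposite kind of constraint gives the \emph{capacitated $k$-median problem}, in which at most $k$ facilities are opened and each has an upper bound on its load.

In general metrics, Svitkina~\cite{Svi} obtained the ratio $448$ for lower-bounded facility location, and Ahmadian and Swamy~\cite{AS} reduced it to $82.6$. Li~\cite{Li} obtained the ratio $4000$ for non-uniform lower bounds. For capacitated $k$-median, tree embeddings give the ratio $O(\log k)$; see~\cite{CA}.

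More is known for special metrics. On trees, Kumabe and Maehara~\cite{KM} gave a PTAS for the min-max version of $r$-gathering and an exact dynamic program (DP) for the min-sum version. For $k$-median with uniform capacities, Cohen-Addad~\cite{CA} gave a PTAS in $\mathbb{R}^2$ and a quasi-polynomial scheme in doubling metrics.

On planar graphs, PTASes are known for $k$-median and facility location without load constraints~\cite{CKM,CPP}. With capacities, even a constant ratio was posed as an open question~\cite{CL}. Embeddings into graphs of polylogarithmic treewidth~\cite{CLPP,CCCLPP} have since given quasi-polynomial schemes; see~\cite{CMD} for a recent account. To our knowledge, no polynomial-time algorithm for these constrained problems on planar graphs improves on the ratios for general metrics.

\subsection{Our Contribution}

The min-sum DP of~\cite{KM} stores one number per subtree, namely the net number of users who leave it. It hardly matters to this DP which loads a facility accepts. We show that planar graphs allow the same generality at the price of a factor $1+\epsilon$.

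In the \emph{general gathering problem}, users and facilities lie on the vertices of a connected graph with non-negative edge lengths. Users have unit demand and are listed individually. Each facility $f$ comes with a table $c_f\colon\{0,\dots,|\mathcal U|\}\to\mathbb{Q}_{\ge0}\cup\{\infty\}$, and two integers $k$ and $o$ are given.

A solution assigns all but exactly $o$ users to facilities; the remaining users are \emph{outliers}. The \emph{load} of a facility is its number of users, and the facility is \emph{open} if its load is positive. Exactly $k$ facilities must be open. The cost is the sum of the \emph{facility cost} $\sum_f c_f(\text{load of }f)$, which must be finite, and the \emph{connection cost}, which is the total distance from the assigned users to their facilities.

\begin{theorem}\label{main}
There is a deterministic algorithm that takes $0<\epsilon\le1$ and a feasible instance of size $N$ of the general gathering problem on a planar graph, and in $N^{O(1/\epsilon)}$ time returns a feasible solution of cost at most $F^*+(1+\epsilon)C^*$. Here $F^*$ and $C^*$ are the facility cost and the connection cost of an optimal solution.
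\end{theorem}

We view an assignment as a flow and split the graph recursively to depth $O(\log N)$. A polynomial-time DP can spend $O(\epsilon^{-1}\log N)$ bits on the flow across a cut, and it can lose an $\epsilon/\log N$ fraction of the cost per level. We therefore need balanced cuts for which $O(P)$ bits give a relative error of $O(1/P)$, without any additional factor. Our main technical result, Lemma~\ref{separator}, provides such cuts in every planar graph. Their precision varies from place to place, following the density of the flow.

Portals for recursive cuts go back to Arora~\cite{Arora} and, in planar graphs, to Arora et al.~\cite{AGKKW}. Compressing the flows at logarithmically many portals into polynomially many states is the idea behind the scheme for $\mathbb{R}^2$ in~\cite{CA}, where the cuts are line segments. We also use partitions at a scale proportional to the distance from a set, as in Lee and Naor~\cite{LN}, and alternating balance conditions, as in Klein, Mozes and Sommer~\cite{KMS}. A packing argument, as in Charikar et al.~\cite{CCGGP}, removes the need to know the optimal flow.

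\subsection{Organization}

Section~\ref{sec:ptas} derives Theorem~\ref{main} from the separator lemma and lists its consequences. Section~\ref{sec:sep} proves the separator lemma.

\section{PTAS for Min-Sum Gathering on Planar Graphs}\label{sec:ptas}

Let $n=|\mathcal U|$. A vertex set is \emph{connected} if it induces a connected subgraph. We write $\delta(X)$ for the edges with exactly one endpoint in $X$, and $\delta(X,Y)$ for the edges between $X$ and $Y$. Weight functions are extended to sets by summation. The unit vector of a vertex $v$ is $\one_v$. All constants hidden in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

\subsection{Hardness of the Problem}

A standard reduction shows that Theorem~\ref{main} can be neither made fully polynomial nor extended to the min-max objective.

\begin{proposition}
Unless $\mathrm{P}=\mathrm{NP}$, min-sum $3$-gathering on planar graphs has no FPTAS, and min-max $3$-gathering on planar graphs has no polynomial-time approximation with ratio below $3$.
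\end{proposition}

\begin{proof}
Exact cover by $3$-sets is NP-complete for planar incidence graphs~\cite{DF}. Treat each component of the incidence graph separately. Put a user on each element and a facility on each set, and use unit lengths. An exact cover exists if and only if there is a $3$-gathering in which every user travels distance $1$. Otherwise, some user travels at least $3$, and the total is at least $n+2$.
\end{proof}

\subsection{Algorithm. Part 1: Rounding Distances}

By adding edges of length zero, we assume that the input graph has maximum degree three and at most one facility per vertex. Call its vertices \emph{terminals}, and let $m\ge2$ be their number. Fix an optimal solution and a shortest path for each of its assigned users.

We guess the largest length $L$ of an edge on these paths, with $L=0$ if there is no such edge, and delete all longer edges. Put $\tau=\epsilon L/(nm)$. An edge of length $l$ receives the integer length $l'=\max\{1,\lceil l/\tau\rceil\}$, or $l'=1$ if $L=0$. Then $l\le\tau l'\le l+\tau$. Under the lengths $\tau l'$, the fixed paths have total length at most $C^*+\epsilon L\le(1+\epsilon)C^*$.

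No fixed path leaves its component. For each component we will compute a table of solutions, indexed by the numbers of open facilities and outliers. A knapsack DP over these two numbers combines the tables. Hence it suffices to treat one component, and we may assume that it has an edge.

Let $P=\lceil c_0\epsilon^{-1}\log m\rceil$ for a sufficiently large constant $c_0$. Replace each edge by a path of $mP^2l'$ unit edges, which we call a \emph{road}. One unit edge represents the length $\theta=\tau/(mP^2)$.

\begin{lemma}\label{triangulation}
In polynomial time, the graph of roads can be extended to a triangulation $G=(V,E)$ of the sphere with unit edge lengths and maximum degree at most $9$, without changing the distances between terminals.
\end{lemma}

\begin{proof}
Let a face have the boundary walk $v_{0,1},\dots,v_{0,t}$. Inside it, draw nested cycles $v_{i,1},\dots,v_{i,t}$ for $i=1,\dots,t$. Join $v_{i-1,j}$ to $v_{i,j}$ and $v_{i,j+1}$, with the second index taken modulo $t$. Triangulate the innermost cycle in a zigzag. New vertices have degree at most $6$, and the degrees of old vertices are tripled.

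Consider a path through this face between two boundary vertices. If it reaches the innermost cycle, it is longer than the whole boundary walk. Otherwise, the map $v_{i,j}\mapsto v_{0,j}$ turns it into a walk on the boundary that is no longer.
\end{proof}

From now on, $d$ is the distance in $G$. For an integer vector $z$ on $V$ whose entries sum to zero, let $\|z\|$ be the minimum of $\sum_e|\varphi(e)|$ over all flows $\varphi$ with net outflow $z$. This quantity satisfies the triangle inequality. It equals the minimum cost of matching the positive units of $z$ to the negative units.

A \emph{plan} specifies the load of each facility and the number of assigned users at each terminal. Its \emph{supply vector} $z$ gives the number of assigned users minus the load at each vertex. If the entries of $z$ sum to zero, a minimum-cost flow turns the plan into an assignment of connection cost at most $\theta\|z\|$.

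\subsection{Algorithm. Part 2: Decomposing the Graph}

A \emph{chain} is a sequence of distinct edges in which consecutive edges lie on a common triangular face. Each of its edges has an integer \emph{scale} $1\le\lambda(e)\le|V|$, and consecutive scales differ by at most one. The sequence is divided into $O(P)$ intervals, called \emph{runs}. For any two edges $e,e'$ of one run, we require that $\lambda(e')=O(\lambda(e))$ and that their endpoints are within distance $O(\lambda(e))$ of each other.

A \emph{hole} of a connected set $R$ is a component of $G-R$.

\begin{lemma}[Separator lemma]\label{separator}
Let $R\subseteq V$ be a connected set with $\eta$ holes. Let $\nu\ge0$ be a weight on $R$ with $\nu(R)>0$ and $\nu(v)\le\nu(R)/10$ for all $v$. Let $g\ge0$ be a weight on $E$, and let $a>0$ satisfy $g(E)\le P^2a$ and $g(\delta(v))\le a$ for all $v$. In polynomial time, we can partition $R$ into connected sets $R_1,R_2$ and partition $\delta(R_1,R_2)$ into at most $\eta+1$ chains, so that
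\begin{itemize}
\item $\nu(R_1),\nu(R_2)\le0.9\,\nu(R)$,
\item $\sum_{e\in\delta(R_1,R_2)}\lambda(e)g(e)=O(Pa)$, and
\item at most $2\eta$ faces of $G$ have a vertex in each of $R_1$, $R_2$ and $V\setminus R$.
\end{itemize}
\end{lemma}

A \emph{decomposition} is a binary tree of vertex sets, called \emph{regions}, with the following properties.
\begin{itemize}
\item The root is $V$, and every leaf contains fewer than $90$ terminals.
\item The children $R_1,R_2$ of a region partition it, and $\delta(R_1,R_2)$ is partitioned into chains.
\item For every region $R$, the set $\delta(R)$ is a disjoint union of $O(1)$ intervals of these chains. These intervals are the \emph{sides} of $R$.
\end{itemize}
An edge belongs to at most one chain. We put $\lambda(e)=0$ if it belongs to none. A \emph{traffic} is a non-negative edge weight that is constant on each road and zero off the roads.

\begin{lemma}\label{decomposition}
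Given a nonzero traffic $g$, we can compute in polynomial time a decomposition with $\sum_e\lambda(e)g(e)\le\epsilon\, g(E)$.
\end{lemma}

\begin{proof}
We work in rounds that cycle through three kinds of objects: terminals, holes and sides. Regions with fewer than $90$ terminals are never split. Any other current region $R$ is split if it has at least $90$ objects of the current kind, and otherwise waits for the next round.

To split $R$, we place one mark for each object. A terminal marks itself. A hole or a side chooses one of its edges in $\delta(R)$ and marks the endpoint in $R$. Let $\nu$ count the marks. No vertex has more than $9$ marks, so $\nu(v)\le\nu(R)/10$. Let $g_R$ be $g$ restricted to the edges inside $R$. We apply Lemma~\ref{separator} with $g_R$ and
\[
a=\frac{g_R(E)}{P^2}+9\max_e g(e).
\]
The process ends after $O(\log m)$ rounds.

\emph{Holes.} The set $R_2$ and all holes of $R$ adjacent to it form one hole of $R_1$. Every other hole of $R_1$ is a hole of $R$ whose neighbors all lie in $R_1$. Thus a split adds at most one hole, and a split in a hole round leaves at most $0.9\eta+1$ holes. By induction, $\eta\le91$ throughout.

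\emph{Sides.} Along a side of $R$, the endpoint in $R$ can switch between $R_1$ and $R_2$ only at a face that meets $R_1$, $R_2$ and $V\setminus R$. We cut the sides at these at most $2\eta$ faces. The sides of $R_1$ are then some uncut sides of $R$, at most $4\eta$ pieces of cut sides, and at most $\eta+1$ new chains. Thus a split adds $O(1)$ sides. In a side round, each child inherits at most a $0.9$ fraction of the sides uncut. Hence the number of sides stays bounded.

\emph{Cost.} Every road has at least $mP^2$ edges, so $\max_e g(e)\le g(E)/(mP^2)$. The regions split in one round are disjoint, and there are at most $m$ of them. Their values $Pa$ therefore sum to $O(g(E)/P)$. The total over all rounds is $O(g(E)\log m/P)$, which is at most $\epsilon\, g(E)$ when $c_0$ is large.
\end{proof}

We do not know the traffic of the optimal solution, so we prepare for all traffics.

\begin{lemma}\label{list}
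In polynomial time we can compute a list of decompositions such that, for every traffic $g$, some member of the list satisfies $\sum_e\lambda(e)g(e)\le3\epsilon\, g(E)$.
\end{lemma}

\begin{proof}
There are at most $2m$ roads. Give each road $i$ the weight $w_i=1$, and repeat the following step $T=\lceil|V|\ln(2m)/\epsilon\rceil$ times. Spread $w_i$ evenly over the edges of road $i$, and apply Lemma~\ref{decomposition} to this traffic. Let $s_i\in[0,|V|]$ be the average of $\lambda$ on road $i$, and multiply $w_i$ by $1+s_i/|V|$.

We have $\sum_iw_is_i\le\epsilon\sum_iw_i$ in every step, so the final total weight is at most $2m\,e^{\epsilon T/|V|}$. Let $\bar s_i$ be the mean of $s_i$ over the steps. Since $1+x\ge2^x$ on $[0,1]$, the final $w_i$ is at least $2^{\bar s_iT/|V|}$. Hence $\bar s_i\le2\epsilon/\ln2<3\epsilon$ for every road. The claim follows by averaging over the list.
\end{proof}

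\subsection{Algorithm. Part 3: Rounding Flows}

Fix a decomposition. We replace the flow leaving each region by a vector from a small set, in such a way that the vectors of two siblings add up exactly to the vector of their parent. Let $z_R$ denote the restriction of a vector $z$ to $R$.

\begin{lemma}\label{rounding}
In $N^{O(1/\epsilon)}$ time we can list a set $\mathcal X(R)$ of integer vectors on $V$ for every region $R$, with $\mathcal X(V)=\{0\}$, so that the following holds. Let $\varphi$ be an integer flow with $|\varphi(e)|\le n$ for all $e$ and with net outflow $z$. Then there are $x_R\in\mathcal X(R)$ such that
\begin{itemize}
\item $x_R=x_{R_1}+x_{R_2}$ whenever $R$ has children $R_1,R_2$,
\item the entries of $z_R-x_R$ sum to zero for every $R$, and
\item $\displaystyle\sum_{R\text{ leaf}}\|z_R-x_R\|\le\sum_e|\varphi(e)|+O\Big(\sum_e\lambda(e)|\varphi(e)|\Big)$.
\end{itemize}
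\end{lemma}

\begin{proof}
Orient the edges of each cut $\delta(R_1,R_2)$ from $R_1$ to $R_2$. Consider one chain $e_1,\dots,e_t$ with runs $I_1,\dots,I_q$. Let $\lambda_i$ be the scale of the first edge of $I_i$, and let the \emph{portal} $p_i$ be its tail. By the definition of a chain, $\lambda_{i+1}=\Theta(\lambda_i)$ and $d(p_i,p_{i+1})=O(\lambda_i)$. Put
\[
B=\sum_{i=1}^q\lambda_i\sum_{e\in I_i}|\varphi(e)|,
\qquad
u_i=\max\Big\{1,\Big\lfloor\frac{B}{q\lambda_i}\Big\rfloor\Big\}.
\]

We round the flow of run $I_i$ to a multiple of $u_i$ and carry the remainder to the next run. That is, we set $\rho_0=0$ and define integers $y_i,\rho_i$ by
\[
\rho_{i-1}+\varphi(I_i)=y_iu_i+\rho_i,\qquad 0\le\rho_i<u_i .
\]
Then $\rho_i\le B/(q\lambda_i)\le2u_i$. It follows that $\sum_i|\varphi(I_i)|/u_i\le2q$ and $\rho_{i-1}/u_i=O(1)$, so $\sum_i|y_i|=O(q)$.

Define $Y_0=0$ and, for $e_s\in I_i$,
\[
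Y_s=\sum_{j<i}y_ju_j\one_{p_j}
+\Big(\rho_{i-1}+\sum_{s'\le s,\ e_{s'}\in I_i}\varphi(e_{s'})\Big)\one_{p_i}.
\]
This vector is determined by $B$, $i$, its last coefficient and $(y_1,\dots,y_q)$. The first three are polynomially bounded integers. There are $2^{O(q)}=m^{O(1/\epsilon)}$ integer vectors of length $q$ with $\ell_1$-norm $O(q)$. Hence we can list $N^{O(1/\epsilon)}$ candidates for $Y_s$ without knowing $\varphi$.

Put $x_{e_s}=Y_s-Y_{s-1}$. For $e\in I_i$, we have $x_e=\varphi(e)\one_{p_i}$, with the extra term $\rho_{i-1}(\one_{p_i}-\one_{p_{i-1}})$ if $i>1$ and $e$ is the first edge of $I_i$. Each extra term has norm $O(B/q)$. Writing $v_e$ for the tail of $e$, we get
\begin{equation}\label{chainerror}
\sum_{e\text{ in the chain}}\|x_e-\varphi(e)\one_{v_e}\|=O(B).
\end{equation}

Now let $x_R=\sum_{e\in\delta(R)}\pm x_e$, with the plus sign for edges oriented out of $R$. These vectors are additive, and flow conservation gives the second property. The sum over one side telescopes to $\pm(Y_s-Y_{s'})$. Since $R$ has $O(1)$ sides, we can take $\mathcal X(R)$ to consist of all the corresponding sums of differences of candidates.

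Finally, let $R$ be a leaf. Restrict $\varphi$ to the edges inside $R$ and the edges of $\delta(R)$ oriented into $R$. This flow has net outflow $z_R-\sum_{e\in\delta(R)}\pm\varphi(e)\one_{v_e}$. Every edge is used for exactly one leaf, so these flows have total cost $\sum_e|\varphi(e)|$. Each chain edge lies on the boundaries of two leaves. Adding~\eqref{chainerror} twice for every chain proves the third property.
\end{proof}

\subsection{Dynamic Programming}

We compute a value $\DP[R][x][k'][o']$ for each region $R$, vector $x\in\mathcal X(R)$, and integers $0\le k'\le k$ and $0\le o'\le o$.
\begin{itemize}
\item If $R$ is a leaf, we enumerate all plans on the terminals of $R$ that have $k'$ open facilities and $o'$ outliers, and whose supply vector $z_R$ has the same sum of entries as $x$. The value is the minimum of the facility cost plus $\theta\|z_R-x\|$. There are $n^{O(1)}$ plans, and each takes one minimum-cost flow computation in $G$.
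\item If $R$ has children $R_1,R_2$, the value is the minimum of
\[
\DP[R_1][x_1][k_1][o_1]+\DP[R_2][x_2][k_2][o_2]
\]
over $x_1+x_2=x$, $k_1+k_2=k'$ and $o_1+o_2=o'$.
\end{itemize}
An empty minimum is $\infty$.

\begin{proof}[Proof of Theorem~\ref{main}]
We run the DP for every guess of $L$, every component, and every decomposition from Lemma~\ref{list}. For each guess and component, we keep the best root entry for each pair $(k',o')$. We then combine the components and return the best solution found. The running time is $N^{O(1/\epsilon)}$.

A finite root entry gives a plan with supply vector $z$, and vectors $x_R$ at the leaves whose sum is zero. Thus $z=\sum_R(z_R-x_R)$, and $\|z\|\le\sum_R\|z_R-x_R\|$. So the plan can be realized at a cost no greater than the entry. Loads, open facilities and outliers were never rounded, so the combined solution is feasible.

Conversely, take the correct guess of $L$ and one component. Let $g^*(e)$ count the fixed optimal paths through $e$, and let $\varphi$ be the flow formed by these paths. Then $g^*$ is a traffic and $|\varphi|\le g^*\le n$. By Lemmas~\ref{list} and~\ref{rounding}, for some decomposition the root entry indexed by the counts of the optimal solution is at most the facility cost of that solution in the component plus $(1+O(\epsilon))\theta g^*(E)$. The sum over the components is at most $F^*+(1+O(\epsilon))C^*$. It remains to divide $\epsilon$ by a constant.
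\end{proof}

\subsection{Variants}

To give a facility $f$ a lower bound $r_f$, a capacity $b_f$ and an opening cost, let $c_f$ be zero at load $0$, equal to the opening cost at positive loads in $[r_f,b_f]$, and infinite elsewhere. If the numbers of open facilities and outliers are only bounded, or are unconstrained, we try all admissible values of $k$ and $o$. This gives the following result.

\begin{theorem}
On edge-weighted planar graphs with unit-demand users, each of the following problems has a deterministic PTAS that violates no constraint:
\begin{itemize}
\item min-sum $r$-gathering, and its version with exactly $r$ users per open facility;
\item facility location and $k$-median with non-uniform lower bounds, non-uniform hard capacities, or both.
\end{itemize}
The same holds when a given number of users may be left unassigned.
\end{theorem}

\section{Proof of the Separator Lemma}\label{sec:sep}

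We first find $O(P)$ disjoint connected sets with cheap boundaries. We then show that a balanced cut can be assembled from these boundaries.

\subsection{Tools}

We use two known results on planar graphs.

\begin{lemma}[Klein, Plotkin and Rao~\cite{KPR}; see also~\cite{FT}]\label{kpr}
Given a planar graph with edge lengths $l>0$, edge weights $\omega\ge0$ and a number $D>0$, one can partition the vertices in polynomial time so that any two vertices of one part have $l$-distance at most $D$ in the whole graph, and the edges between different parts have total weight $O(\sum_e\omega(e)l(e)/D)$.
\end{lemma}

\begin{lemma}[Alber et al.~\cite{ABFKN}]\label{domination}
Given a planar graph and a dominating set of size $s$, one can find a tree decomposition of width $O(\sqrt s)$ in polynomial time.
\end{lemma}

We also use the Helly property of trees: pairwise intersecting subtrees have a common node.

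\begin{lemma}\label{runs}
Let a simple curve on the sphere avoid the vertices of $G$ and cross each edge at most once. Let $C_1,\dots,C_q$ be disjoint connected vertex sets, none of which contains both endpoints of a crossed edge. Follow the endpoints of the crossed edges on one side of the curve, and list the sets containing them, skipping endpoints in no set. This list consists of at most $2q$ constant intervals.
\end{lemma}

\begin{proof}
If the curve is closed, open it inside a face. Cutting the sphere along the curve gives a disc. A subsequence $C,C',C,C'$ with $C\ne C'$ would give two disjoint curves in the disc that join interleaved boundary points, which is impossible. A sequence over $q\ge1$ symbols without such a subsequence has at most $2q-1$ maximal constant intervals~\cite{DS}.
\end{proof}

An \emph{intersecting family} is a nonempty family of connected vertex sets, any two of which share a vertex. We access such a family through a polynomial-time test of whether a given vertex set contains a member. Applied to the complement, the test also tells whether a set meets every member. In a rooted forest, the \emph{root path} of a vertex is the path from it to its root.

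\begin{lemma}\label{forest}
Let $H$ be a planar graph with a rooted spanning forest of $s$ trees. For any intersecting family in $H$, we can find in polynomial time $O(\sqrt s)$ root paths whose union meets every member.
\end{lemma}

\begin{proof}
Subdivide each non-forest edge twice, and attach the two new vertices to the forest as leaves below the two ends of the edge. Also give every original vertex one new pendant leaf. Order the new leaves of each tree by walking around the tree from its root. The new leaves below any vertex $v$ form a nonempty interval $I(v)$.

Now remove the original vertices. For each tree, join its new leaves by a path in the above order, and add a vertex adjacent to all of them. This can be drawn in a thin neighborhood of the tree. The resulting graph $H'$ is planar and has a dominating set of size $s$.

For a connected set $X$ of $H$, the set $I(X)=\bigcup_{v\in X}I(v)$ is connected in $H'$. Indeed, the ends of a forest edge have nested intervals, and the ends of any other edge have intervals joined by an edge. The sets $I(X)$ for the members $X$ intersect pairwise. By the Helly property, some bag of the tree decomposition from Lemma~\ref{domination} meets all of them.

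For each new leaf in this bag, take the root path of its parent. If the leaf lies in $I(v)$, this path contains $v$. So the paths meet every member. A suitable bag is found by testing all bags.
\end{proof}

\subsection{Cells with Cheap Boundaries}

\begin{lemma}\label{cells}
Let $g$ and $a$ be as in Lemma~\ref{separator}, and let $\mathcal B$ be an intersecting family in $G$ with no one-vertex member. In polynomial time we can find a nonempty set $Z\subseteq V$ and $O(P)$ disjoint connected vertex sets, called \emph{cells}, with the following properties. Here $h(v)=d(v,Z)$ and $\lambda(uv)=1+\min\{h(u),h(v)\}$.
\begin{enumerate}
\item[(a)] Every member of $\mathcal B$ meets a cell, and no member is contained in a cell.
\item[(b)] For a cell $C$ and $e,e'\in\delta(C)$, we have $\lambda(e')=O(\lambda(e))$, and the endpoints of $e$ and $e'$ are within distance $O(\lambda(e))$.
\item[(c)] The sum of $\lambda(e)g(e)$ over the boundary edges of all cells is $O(Pa)$.
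\end{enumerate}
\end{lemma}

\begin{proof}
We cut level sets of $h$ into $O(P^2)$ pieces and use them as the roots of a forest that descends along $h$. Lemma~\ref{forest} selects $O(P)$ root paths, which we then thicken into cells.

\medskip\noindent\textbf{Step 1: Sites.}
Put $\mu(v)=g(\delta(v))$. Then $\mu(v)\le a$ and $\mu(V)\le2P^2a$. If $\mu(V)>a$, consider for each vertex the smallest closed ball around it with $\mu$-weight greater than $a$. Scan these balls in order of increasing radius, and keep each ball that is disjoint from those already kept. At most $2P^2$ balls are kept.

Let $Z$ consist of their centers and the center $z_0$ of a ball of minimum radius that contains a member of $\mathcal B$. We call the vertices of $Z$ \emph{sites}. For every vertex $x$,
\begin{equation}\label{light}
\ball(x,h(x)/3)\text{ has $\mu$-weight at most $a$ and contains no member of }\mathcal B.
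\end{equation}
This is clear if $h(x)=0$. Otherwise, a violation would make this ball intersect a ball of no larger radius that is either kept or centered at $z_0$. That would put a site within distance $2h(x)/3$ of $x$.

\medskip\noindent\textbf{Step 2: Contours.}
For each $j\ge0$, choose an integer $t_j\in[2^j-1,\,2^{j+1}-1)$ that minimizes $\mu(\{v:h(v)=t_j\})$. In particular, $t_0=0$. Give each vertex with $h(v)=t_j$ the weight $w(v)=2^j\mu(v)$. There were $2^j$ choices for $t_j$, so the total of $w$ is at most $\mu(V)\le2P^2a$. For any set $X$ of vertices with $h=t_j$,
\begin{equation}\label{levelcost}
\sum_{e\text{ incident to }X}\lambda(e)g(e)\le2w(X).
\end{equation}

Let $U_j=\{v:h(v)\le t_j\}$. Every face contains zero or two edges of $\delta(U_j)$, so these edges form disjoint cycles in the dual graph. We draw the cycles as simple closed curves and call them the \emph{contours} of level $j$. Each contour edge has a \emph{lower endpoint} with $h=t_j$ and an upper endpoint with $h=t_j+1$. The lower endpoints of consecutive edges are equal or adjacent.

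Since $h$ varies by at most one on a face, contours of different levels are disjoint too. By planar duality, the vertices on either side of a contour form a connected set.

\medskip\noindent\textbf{Step 3: Counting the parts of contours.}
Let $Z_0=Z$. For $j\ge1$, let $Z_j$ be a maximal subset of $Z_{j-1}$ with pairwise distances at least $2^{j-1}$. Every site is within distance $2^j-1\le t_j$ of $Z_j$, and a shortest path from the site to $Z_j$ stays in $U_j$. A breadth-first search from $Z_j$ in $G[U_j]$ therefore partitions $U_j$ into connected \emph{districts} of radius at most $2t_j$, one for each point of $Z_j$.

Call a district \emph{crowded} if it is adjacent to another district of the same level. Its center then has a partner in $Z_j$ at distance less than $2^{j+3}$. If the center belongs to $Z_{j+5}$, its partner does not, and different centers in $Z_{j+5}$ have different partners. Hence level $j$ has at most $2|Z_j\setminus Z_{j+5}|$ crowded districts. Over all levels there are at most $10|Z|=O(P^2)$.

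Label each edge of a contour $\gamma$ of level $j$ by the level-$j$ district of its lower endpoint. Let $b(\gamma)$ be the number of different labels. By Lemma~\ref{runs}, $\gamma$ splits into at most $2b(\gamma)$ intervals with constant label. Call $\gamma$ \emph{small} if $b(\gamma)\le2$ and its lower endpoints have $w$-weight at most $a$. We claim that
\begin{equation}\label{count}
\sum_{\gamma\text{ not small}}b(\gamma)=O(P^2).
\end{equation}

A vertex is a lower endpoint of at most $9$ contours. So only $O(P^2)$ contours have weight greater than $a$, which handles the case $b(\gamma)\le2$.

If $b(\gamma)\ge3$, all labels of $\gamma$ are crowded districts. Fix a level and let $\kappa$ be its number of crowded districts. The incidence graph between these districts and the contours of this level with $b(\gamma)\ge3$ is planar, as we see by contracting each district and each closed curve to a point. It is bipartite, so it has at most twice as many edges as vertices. Its number of edges $\beta=\sum_\gamma b(\gamma)$ thus satisfies $\beta\le2(\beta/3+\kappa)$, that is, $\beta\le6\kappa$. Summing over the levels proves~\eqref{count}.

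\medskip\noindent\textbf{Step 4: Caps and arcs.}
The contours divide the sphere into \emph{bands}, whose adjacency graph is a tree. The bands met by a member of $\mathcal B$ form a subtree. By the Helly property, some band meets every member. We fix such a band, and call the side of a contour that does not contain it the \emph{far side}. Any two far sides are nested or disjoint.

A \emph{cap} is the vertex set of a maximal far side of a small contour. Caps are disjoint and connected, and they contain no member of $\mathcal B$. The lower endpoints of a small contour lie in one district or in two adjacent districts. Hence each cap satisfies (b). By~\eqref{levelcost}, its boundary contributes at most $2a$ to the sum in (c).

A cap is \emph{low} if it contains the lower endpoints of its contour, and \emph{high} otherwise. A shortest path from a lower endpoint to $Z$ cannot cross the contour, so every low cap contains a site. Thus there are $O(P^2)$ low caps. We need no bound on the number of high caps.

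Let $T$ be the set of vertices outside the caps. A contour with an edge inside $T$ has all its edges inside $T$, and it is not small. Take the lower endpoints of all such contours, group them by level and district, and split each group into connected components. The lower endpoints of an interval with constant label form a connected set. So there are $O(P^2)$ components by~\eqref{count}.

Take a rooted spanning tree of each component. Repeatedly delete a deepest vertex whose current subtree has $w$-weight greater than $a$. This takes $O(P^2)$ deletions in total and leaves subtrees of weight at most $a$.

At most one of these subtrees contains a member of $\mathcal B$, because members intersect. Suppose that one does. For each member inside it, consider the smallest subtree containing that member. These subtrees have a common vertex, and we delete it as well. Now no remaining subtree contains a member. A suitable vertex can be found by trying all vertices.

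Call the remaining subtrees \emph{arcs} and the deleted vertices \emph{knots}. Since degrees are bounded, there are $O(P^2)$ of each. An arc lies in one district and at one value of $h$, so it satisfies (b). By~\eqref{levelcost}, its boundary contributes at most $2a$ to the sum in (c).

\medskip\noindent\textbf{Step 5: A descending forest.}
Contract every cap and every arc, and call the resulting planar graph $H$. We define a spanning forest of $H$ with $O(P^2)$ roots. The roots are the low caps, the arcs, the knots, and the other sites in $T$. The parent of a high cap is any of its neighbors; all of them come from $T$. Every remaining vertex $v$ lies in $T$ and has $h(v)>0$. Its parent is the image in $H$ of a neighbor with smaller $h$.

Every edge from $T$ into a high cap increases $h$, so high caps are leaves and the parent relation has no cycle. Suppose that we follow parents from $v\in T$ with $t_j<h(v)\le t_{j+1}$. A step from height $t_j+1$ to height $t_j$ crosses a contour. It ends in a low cap, an arc or a knot, and these are roots.

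Therefore a root path consists of at most two caps or arcs and a possibly empty path of $G$ that avoids all caps and arcs. We call this path a \emph{spoke}. Along a spoke, $h$ decreases and stays in one interval $[t_j,t_{j+1}]$. It has at most $2^{j+2}$ edges, each of scale at least $2^j$, so
\begin{equation}\label{spoke}
\sum_{e\text{ on the spoke}}1/\lambda(e)\le4.
\end{equation}

Apply Lemma~\ref{forest} to the images of the members of $\mathcal B$ in $H$. We obtain $O(P)$ caps, arcs and spokes whose union meets every member. The selected caps and arcs become cells. It remains to cover the selected spokes by further cells.

\medskip\noindent\textbf{Step 6: Thickening the spokes.}
Let $W$ be the union of $\ball(x,h(x)/9)$ over all vertices $x$ of the selected spokes. On one spoke, $1+h$ varies by a factor of at most $4$. We can therefore choose $O(1)$ vertices $x'$ on it so that each of its vertices $x$ has a chosen $x'$ with $h(x)\le h(x')$ and $d(x,x')\le h(x')/9$. The ball of radius $h(x')/3$ around $x'$ then contains $\ball(x,h(x)/9)$. By~\eqref{light}, $\mu(W)=O(Pa)$.

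Apply Lemma~\ref{kpr} to $G$ with $l(e)=1/\lambda(e)$, $D=1/10$ and
\[
\omega(e)=a\cdot[\,e\text{ lies on a selected spoke}\,]+\lambda(e)g(e)\cdot[\,e\text{ has an endpoint in }W\,],
\]
where the brackets denote indicators. By~\eqref{spoke} and the bound on $\mu(W)$, we have $\sum_e\omega(e)l(e)=O(Pa)$. So the edges between different parts have $\omega$-weight $O(Pa)$.

Remove the selected caps and arcs from each part, and split the rest into connected components. The components that meet a selected spoke are the remaining cells. Only $O(P)$ edges of selected spokes are cut, so there are $O(P)$ such cells.

Let $C$ be one of them, and let $x\in C$ lie on a selected spoke. A path with $s\ge1$ edges that starts at $x$ has $l$-length at least $s/(h(x)+s)$. If its $l$-length is at most $1/10$, then $s\le h(x)/9$. Hence $C\subseteq\ball(x,h(x)/9)\subseteq W$. This gives (b) for $C$, and by~\eqref{light} it completes the proof of (a).

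Every edge of $\delta(C)$ either leads to a selected cap or arc, or joins two different parts. Edges of the first kind have already been counted. Edges of the second kind satisfy $\lambda(e)g(e)\le\omega(e)$. This proves (c).
\end{proof}

\subsection{From Cells to a Balanced Cut}

\begin{proof}[Proof of Lemma~\ref{separator}]
Normalize $\nu(R)=1$. Let $\mathcal B$ consist of the connected sets $X\subseteq R$ for which every component of $G[R\setminus X]$ has weight less than $1/10$. Clearly $R\in\mathcal B$.

Suppose that $X,X'\in\mathcal B$ are disjoint. Then $X'$ lies in a component $K$ of $G[R\setminus X]$. The set $R\setminus K$ is connected, avoids $X'$ and has weight greater than $9/10$, a contradiction. So $\mathcal B$ is an intersecting family.

Deleting one vertex from $R$ leaves at most $9$ components of total weight at least $9/10$, so no member is a single vertex. Connected supersets of members within $R$ are members. Thus we can test whether a set contains a member by examining the components of its intersection with $R$.

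Apply Lemma~\ref{cells}. Delete the boundary edges of all cells from $G[R]$, and call the resulting components \emph{blocks}. A block lies in one cell or avoids all cells. By (a), no block belongs to $\mathcal B$.

\medskip\noindent\textbf{Balance.}
Call a union of blocks $A$ \emph{light} if $\nu(A)<1/10$ and both $A$ and $R\setminus A$ are connected. We also regard the empty set as light. Starting with $A=\emptyset$, we repeatedly either enlarge $A$ to another light set or find a balanced partition.

Choose a block $X\subseteq R\setminus A$, adjacent to $A$ if $A\ne\emptyset$. Since $X\notin\mathcal B$, the graph $G[R\setminus X]$ has a component $K$ of weight at least $1/10$.
\begin{itemize}
\item Suppose that $K\cap A=\emptyset$. The set $R\setminus K$ is connected and contains $A\cup X$. Either it is light, or $K$ and $R\setminus K$ both have weight at least $1/10$.
\item Otherwise $A\subsetneq K$. Let $K'$ be a component of $G[K\setminus A]$; it is adjacent to $A$. It is also a component of $G[R\setminus(A\cup X)]$, and all such components are adjacent to $X$ because $R\setminus A$ is connected. Consequently, each of $A\cup K'$ and $R\setminus K'$ is connected, has a connected complement in $R$, and strictly contains $A$. If neither is light, both have weight at least $1/10$. Their weights sum to $1+\nu(A)<1.1$, so one of them has weight at most $9/10$.
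\end{itemize}
We end with a partition of $R$ into connected unions of blocks $R_1,R_2$, each of weight at most $9/10$. Every edge of $\delta(R_1,R_2)$ is a boundary edge of a cell, so (c) gives the cost bound.

\medskip\noindent\textbf{Chains.}
Since $R_1$ and $R_2$ are connected, $\delta(R_1,R_2)$ is a simple cycle in the dual of $G[R]$. A face of $G[R]$ either is a face of $G$ or contains a hole of $R$. At most $\eta$ faces are of the second kind.

We cut the cycle at these faces, or at an arbitrary face if it visits none of them. This yields at most $\eta+1$ edge sequences in which consecutive edges lie on a common triangle. Consecutive scales thus differ by at most one. A triangle that meets $R_1$, $R_2$ and $V\setminus R$ occurs only where the cycle enters or leaves a face of the second kind. So there are at most $2\eta$ such triangles.

\medskip\noindent\textbf{Runs.}
Each sequence is crossed by a simple curve, with the endpoints in $R_1$ on one side and those in $R_2$ on the other. Apply Lemma~\ref{runs} to the cells on each of the two sides, and take the common refinement. This divides the sequence into $O(P)$ intervals, in each of which at most one cell occurs on each side.

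Such an interval lies in $\delta(C)\cup\delta(C')$ for two cells $C,C'$. If both are needed, an edge of $\delta(C)$ is consecutive to an edge of $\delta(C')$, and these edges share a vertex. By (b), all scales in the interval are within a constant factor of each other. For any edge $e$ of the interval, all endpoints in the interval are within distance $O(\lambda(e))$ of each other. Hence the intervals are runs, and the sequences are chains.
\end{proof}

\end{document}
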